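# Layer-wise Optimal Communication for Gluon in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluon gives every layer its own norm and radius, but Compressed Gluon (Qian et al., 2026) transmits the same fraction of every layer. With $n$ workers, layer dimensions $d_i$ and weighted smoothness constants $w_i^2$, its communication bound scales as $\sqrt n\,(\sum_i d_i)(\sum_i w_i^2)/\epsilon^2$. Under the same assumptions, we reduce this to $\sqrt n\,(\sum_i w_i\sqrt{d_i})^2/\epsilon^2$. The new bound is never larger and can be smaller by an arbitrary factor. The oracle complexity drops from $\mathcal O(\epsilon^{-4})$ to $\mathcal O(\epsilon^{-3})$ in the same run. The earlier assumptions also force the loss to be a sum of functions of single layers. We remove this restriction and determine the additional communication caused by a coupling of any given strength. Finally, we prove that in high dimension both communication bounds are optimal up to the word length, among all randomized first-order protocols. This holds for all layer sizes and constants, in Euclidean, sign and spectral geometry.

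## 1 Introduction

Muon (Jordan et al., 2024) has made optimizers based on a linear minimization oracle (LMO) a serious alternative to Adam. Scion (Pethick et al., 2025) extends the idea to other norm balls. Gluon (Riabinin et al., 2025) analyzes it layer by layer, since the layers of a network differ greatly in size, geometry and curvature.

When training is spread over $n$ workers, the problem is

$$
\min_{X\in\mathcal S}\Big\{f(X):=\frac1n\sum_{\tau=1}^n f^\tau(X)\Big\},\qquad f^\tau(X):=\mathbb E_{\xi_\tau\sim\mathcal D_\tau}[f_{\xi_\tau}(X)].
$$

Here $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_p$. Layer $i$ has dimension $d_i$, a Euclidean norm $\|\cdot\|_2$, and a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. We put $d=\sum_i d_i$. The functions are continuously differentiable, and $f(X^0)-\inf f\le\Delta$. Given weights $t_i>0$, an output $\hat X$ has *precision $\epsilon$* if

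$$
\mathbb E\,\mathcal G(\hat X)\le\epsilon,\qquad \mathcal G(X):=\sum_{i=1}^p t_i\|\nabla_i f(X)\|_{(i)\star}.
$$

**Compression.** Workers broadcast messages to each other. The communication cost is the expected total number of reals broadcast.

**Definition 1.1.** A random map $Q_i:\mathcal S_i\to\mathcal S_i$ is an *unbiased compressor of rate $q_i\in(0,1]$* if $\mathbb EQ_i(G)=G$ and $\mathbb E\|Q_i(G)\|_2^2\le\|G\|_2^2/q_i$ for all $G$.

Thus $1/q_i$ is the usual parameter $\omega+1$. We charge $q_id_i$ reals per message. Random sparsification with a shared seed has exactly this expected cost.

**Variance reduction.** MARINA (Gorbunov et al., 2021) and DASHA (Tyurin & Richtárik, 2023) compress gradient differences and need $\mathcal O(\sqrt n\,d/\epsilon^2)$ reals in Euclidean geometry. Compressed Gluon (Qian et al., 2026) carries this bound over to layer-wise LMO steps. EF21-Muon (Gruntkowska et al., 2025a) and FedCALM (Bystrov et al., 2026) treat contraction compressors, without the $\sqrt n$ saving.

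**Layer-wise communication.** Unequal compression of layers is used in practice (Alimohammadi et al., 2022; Li & Khalil, 2026). Smoothness-aware compression has been analyzed in Euclidean geometry by Safaryan et al. (2021) and, for nonconvex variance reduction, by Li et al. (2023). Drop-Muon (Gruntkowska et al., 2025b) saves computation by updating random subsets of layers. To our knowledge, the optimal dependence of the communication cost on the layers has not been determined.

**Contributions.** 1) We propose Budgeted Gluon and prove a convergence theorem with one communication rate per layer. Under the assumptions of Qian et al. (2026), it improves their communication and oracle bounds simultaneously.

2) We allow the layers to interact with strength $\theta\in[0,1]$. The earlier setting is $\theta=0$, while $\theta=1$ covers all workers with Lipschitz gradients.

3) We prove matching lower bounds in bits. In particular, the extra cost that appears for $\theta>0$ is unavoidable.

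*Table 1. Cost of precision $\epsilon$. Communication is the coefficient of $\Delta/\epsilon^2$, up to constants. The last column shows only the dependence on $\epsilon$. The notation is defined in Section 2.*

| Method | Coupling | Communication | Oracle |
|---|---|---|---|
| Compressed Gluon | $\theta=0$ | $\sqrt n\,d\rho\sum_i t_i^2\sqrt{L_i^2+\delta_i^2}\ \ge\sqrt n\,dW^2$ | $\epsilon^{-4}$ |
| Theorem 2.8 | $\theta=0$ | $\Gamma_{\rm sep}=\big(\sum_i t_i\sqrt{d_i\min\{nL_i^0,\sqrt n\rho_iL_i\}}\big)^2$ | $\epsilon^{-3}$ |
| Theorem 2.7 | any $\theta$ | $\Gamma_\theta=\sqrt n\,U^2+\min_A\{nU_A^2+\theta\sqrt n\,WV_{A^c}\}$ | $\epsilon^{-3}$ |
| Lower bound, Theorem 3.2 | respectively | $\Gamma_{\rm sep}$ and $\Gamma_\theta$ (bits) | |

## 2 Budgeted Gluon

We begin with the assumptions. All constants are positive, except that $L_i^1$ and $\theta$ may vanish.

**Assumption 2.1.** For all $X,Y$,

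$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\frac12\sum_i\big(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\big)\|Y_i-X_i\|_{(i)}^2 .
$$

**Assumption 2.2.** $\|G\|_{(i)\star}\le\rho_i\|G\|_2$ for all $G\in\mathcal S_i$.

Given constants $L_i$, put

$$
\Lambda_i=\rho_iL_i,\qquad w_i=t_i\sqrt{\Lambda_i},\qquad |G|_i=\rho_i\Lambda_i^{-1/2}\|G\|_2 .
$$

Then $t_i\|G\|_{(i)\star}\le w_i|G|_i$.

**Assumption 2.3.** There is $\theta\in[0,1]$ such that, for all $X,Y,\tau$,

$$
\sum_i\Big(|\nabla_if^\tau(X)-\nabla_if^\tau(Y)|_i-\sqrt{\Lambda_i}\,\|X_i-Y_i\|_{(i)}\Big)_+^2\le\theta^2\sum_i\Lambda_i\|X_i-Y_i\|_{(i)}^2 .
$$

**Assumption 2.4.** The noise $\mathcal N(X)=\nabla f_{\xi_\tau}(X)-\nabla f^\tau(X)$ has mean zero, and $\mathbb E\|\mathcal N_i(X)\|_2^2\le\sigma^2$ for all $X,i,\tau$.

**Assumption 2.5.** For all $X,Y,\tau$,

$$
\sum_i\mathbb E|\mathcal N_i(X)-\mathcal N_i(Y)|_i^2\le\kappa^2\sum_i\Lambda_i\|X_i-Y_i\|_{(i)}^2 .
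$$

The assumptions of Qian et al. (2026) imply all five. Their layer-wise $(L^0,L^1)$-smoothness gives Assumption 2.1 by integration. One may take $\rho_i=\rho$, and their Hessian variance constants $\delta_i$ give $\kappa=\max_i\delta_i/L_i$. Their condition on the workers,

$$
\|\nabla_if^\tau(X)-\nabla_if^\tau(Y)\|_2\le L_i\|X_i-Y_i\|_{(i)},
$$

is exactly Assumption 2.3 with $\theta=0$. It makes $\nabla_if^\tau$ depend on $X_i$ alone, so $f^\tau$ is a sum of functions of single layers.

By Cauchy–Schwarz and integration, Assumption 2.3 implies Assumption 2.1 with $L_i^0=(1+\theta)\Lambda_i$ and $L_i^1=0$.

A layer can be served at cost $q_id_i$ per worker and round in two ways. A *tracked* layer sends a compressed correction in every round and always moves. A *sampled* layer sends an uncompressed vector with probability $q_i$, and moves only then, with a radius enlarged by $1/q_i$.

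Tracking benefits from averaging over the workers, but it must follow gradient changes caused by all the other layers. Sampling has neither this benefit nor this burden. Algorithm 1 samples the layers in a set $A$ and tracks the rest.

Let $\pi_i=q_i$ for $i\in A$ and $\pi_i=1$ otherwise, and define

$$
W^2=\sum_iw_i^2,\qquad S=\sum_i\frac{w_i^2}{\pi_i},\qquad R^2=\sum_{i\notin A}\frac{w_i^2}{q_i^2},\qquad \sigma_i=\frac{\rho_i\sigma}{\sqrt{\Lambda_i}},\qquad\bar\sigma^2=\sum_i\sigma_i^2 .
$$

**Theorem 2.6.** *Let Assumptions 2.1–2.5 hold, and let $\eta t_iL_i^1\le\pi_i$ for all $i$. The output of Algorithm 1 satisfies*

$$
\begin{aligned}
\mathbb E\,\mathcal G(\hat X)\le{}&\frac{2\Delta}{\eta K}+\eta\sum_i\frac{L_i^0t_i^2}{\pi_i}+\frac{16\eta}{\sqrt n}\Big(\sum_{i\notin A}\frac{w_i^2}{q_i}+\theta R\sqrt S\Big)\\
&+\frac{4\sigma\sum_it_i\rho_i}{\sqrt{Bn}}+\Big(\frac{4W}{\sqrt\alpha}+32R\Big)\frac{\alpha\bar\sigma+\kappa\eta\sqrt S}{\sqrt{bn}} .
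\end{aligned}\tag{1}
$$

---

**Algorithm 1: Budgeted Gluon**

**Input:** $X^0$, a set $A\subseteq[p]$, rates $q_i\in(0,1]$, $\eta>0$, $\alpha\in(0,1]$, batch sizes $B\ge b$.

For $k=0,\dots,K-1$:

1. If $k=0$, worker $\tau$ averages $B$ stochastic gradients at $X^0$ to obtain $v^{\tau,0}$. Otherwise it draws $b$ fresh samples, with averaged gradient $\hat\nabla^{\tau,k}$, and sets
$$v^{\tau,k}=\hat\nabla^{\tau,k}(X^k)+(1-\alpha)\big(v^{\tau,k-1}-\hat\nabla^{\tau,k}(X^{k-1})\big).$$
2. For $i\notin A$, worker $\tau$ broadcasts $g_i^{\tau,0}=v_i^{\tau,0}$ if $k=0$. Otherwise it broadcasts the compressed term in
$$g_i^{\tau,k}=g_i^{\tau,k-1}+Q_i\big(v_i^{\tau,k}-v_i^{\tau,k-1}+q_i(v_i^{\tau,k-1}-g_i^{\tau,k-1})\big).$$
All compressor calls are independent. Put $M_i^k=\frac1n\sum_\tau g_i^{\tau,k}$ and $u_i^k=1$.
3. For $i\in A$, put $M_i^k=\frac1n\sum_\tau v_i^{\tau,k}$ and draw a fresh shared coin $u_i^k\sim\mathrm{Bernoulli}(q_i)$. The vectors $v_i^{\tau,k}$ are broadcast, and $M_i^k$ is evaluated, only if $u_i^k=1$.
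4. Update every layer by
$$X_i^{k+1}=X_i^k+\frac{u_i^k\,t_i\eta}{\pi_i}\ \operatorname*{arg\,min}_{\|Z\|_{(i)}\le1}\langle M_i^k,Z\rangle .$$

**Output:** $\hat X$ chosen uniformly from $X^0,\dots,X^{K-1}$.

---

**Comparison with DASHA and Drop-Muon.** The ingredients of Algorithm 1 are known. Step 1 is STORM (Cutkosky & Orabona, 2019). Step 2 is the DASHA recursion, with a separate parameter in each layer. Step 3 is randomized block descent (Nesterov, 2012), used with LMO steps in Drop-Muon. For one Euclidean layer, compression with an $\mathcal O(\epsilon^{-3})$ oracle bound is already due to Tyurin & Richtárik (2023). Our contribution is the division of layers and budgets between Steps 2 and 3, together with the proof that it is optimal.

### 2.1 Communication Cost Analysis

For $A\subseteq[p]$ let

$$
U_A=\sum_{i\in A}w_i\sqrt{d_i},\qquad V_A=\Big(\sum_{i\in A}(d_iw_i)^{2/3}\Big)^{3/2}.
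$$

Write $U=U_{[p]}$ and $V=V_{[p]}$, and define

$$
\Gamma_\theta=\sqrt n\,U^2+\Gamma_\times,\qquad \Gamma_\times=\min_{A\subseteq[p]}\big\{nU_A^2+\theta\sqrt n\,WV_{A^c}\big\}.
$$

**Theorem 2.7.** *Let Assumptions 2.2–2.5 hold. With the parameters in Appendix B, Algorithm 1 reaches precision $\epsilon$ in $\mathcal O(1+W^2\Delta/\epsilon^2)$ rounds, with communication cost*

$$
\mathcal O\Big(nd+\frac{\Gamma_\theta\Delta}{\epsilon^2}\Big).
$$

*Both implied constants are universal. As $\epsilon\to0$, the total number of stochastic gradients is $\mathcal O(\Delta\bar\sigma\kappa W^3/\epsilon^3)$ plus terms of order $\epsilon^{-2}$.*

**Comparison with Compressed Gluon.** Theorems 2.6 and 2.7 of Qian et al. (2026), with their choice $\omega+1=1/q$, give the first row of Table 1. Cauchy–Schwarz and Hölder give $U^2\le dW^2$ and $V\le dW$. Hence

$$
\Gamma_\theta\le(1+\theta)\sqrt n\,dW^2 .
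$$

The gain can be arbitrarily large. Take $p$ layers of equal size $d_1$, and normalize $w_1=1$.

- If $w_i^2=i^{-4}$, the earlier coefficient is at least $\sqrt n\,d_1p$. Ours is $\Theta(\sqrt n\,d_1)$ for every $\theta$, independently of the number of layers.
- If $w_i^2=i^{-3/2}$, the earlier coefficient is again at least $\sqrt n\,d_1p$, whereas
$$\Gamma_\theta=\Theta\Big(d_1\sqrt{np}+d_1\min\{n\sqrt p,\ \theta\sqrt n\,p^{3/4}\}\Big).$$

In general, coupling costs only a constant factor when $\theta\le U^2/(WV)$. The second example shows what can happen beyond that range. For $\theta=1$ and $p\ge n^2$, the cost grows by a factor of order $\sqrt n$ relative to $\theta=0$.

### 2.2 The Special Case Where $\theta=0$

For separable losses we can also exploit, layer by layer, that $f$ may be smoother than the individual $f^\tau$. Put

$$
H_i=\min\{nL_i^0,\sqrt n\,\Lambda_i\},\qquad \Gamma_{\rm sep}=\Big(\sum_it_i\sqrt{d_iH_i}\Big)^2 .
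$$

**Theorem 2.8.** *Let Assumptions 2.1–2.5 hold with $\theta=0$, and let $A=\{i:nL_i^0<\sqrt n\Lambda_i\}$. With the parameters in Appendix B, Algorithm 1 reaches precision $\epsilon$ with communication cost*

$$
\mathcal O\Big(nd+\frac{\Gamma_{\rm sep}\Delta}{\epsilon^2}+\frac{n\Delta}{\epsilon}\sum_{i\in A}t_id_iL_i^1\Big).
$$

*For fixed problem constants, it uses $\mathcal O(\epsilon^{-3})$ stochastic gradients.*

We have $\Gamma_{\rm sep}\le\sqrt n\,U^2$. Also $\Gamma_{\rm sep}\le nd\sum_it_i^2L_i^0$, the coefficient for uncompressed Gluon.

## 3 Lower Bounds

A *protocol* lets the workers write arbitrary bits on a shared board. The board and public random coins determine who writes next, when to stop, and which worker chooses the output. Worker $\tau$ may query the exact value and gradient of $f^\tau$ at up to $N$ arbitrary points. There is no span restriction and no prescribed compressor.

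A lower bound in terms of $\rho_i$ needs Assumption 2.2 to be reasonably tight.

**Definition 3.1.** Layer $i$ is *$\gamma$-flat* if $\|G\|_{(i)\star}\ge\gamma\rho_i\|G\|_2$ on some subspace $E_i\subseteq\mathcal S_i$ of dimension at least $\gamma d_i$.

The Euclidean, maximum and spectral norms, and their multiples, are flat with a universal $\gamma$ when $\rho_i$ is the best constant. This follows from Milman's form of Dvoretzky's theorem (Figiel et al., 1977). It states that a norm bounded by $\rho\|\cdot\|_2$ on $\mathbb R^D$, with mean $\mathsf m$ on the unit sphere, is at least $\frac{\mathsf m}2\|\cdot\|_2$ on a subspace of dimension at least $c(\mathsf m/\rho)^2D$. For the $\ell_2$, $\ell_1$ and nuclear norms, $\mathsf m/\rho$ is bounded below. In the nuclear case, apply $\|G\|_{\rm nuc}\ge\|G\|_2^2/\|G\|_{\rm op}$ to a Gaussian matrix.

**Theorem 3.2.** *Let $n\ge384$, let Assumption 2.2 hold, and let all layers be $\gamma$-flat. Consider one of the following classes of noiseless problems with $f(X^0)-\inf f\le\Delta$.*

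1. *Assumption 2.3 holds with a given $\theta\in[0,1]$. Put $\Gamma=\Gamma_\theta$.*
2. *Assumption 2.3 holds with $\theta=0$, and $\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le L_i^0\|X_i-Y_i\|_{(i)}$ for all $i,X,Y$. Put $\Gamma=\Gamma_{\rm sep}$.*

*There are $c,C>0$, depending only on $\gamma$, and a threshold $\epsilon_0>0$ with the following property. Suppose that $\epsilon\le\epsilon_0$ and*

$$
d_{\min}:=\min_id_i\ge Cp\bar J\log(ndN\bar J),\qquad \bar J:=\frac{\Gamma\Delta}{n\,d_{\min}\epsilon^2}.\tag{2}
$$

*Then every protocol that reaches precision $\epsilon$ on the whole class writes at least $c\,\Gamma\Delta/\epsilon^2$ bits in expectation on some problem of the class.*

With the other constants, including $\Lambda_i$, held fixed, neither $\epsilon_0$ nor $\bar J$ changes when all $d_i$ are multiplied by a common factor. Thus (2) holds for any proportions between the layers once the model is large enough. Class 2 satisfies all assumptions of Qian et al. (2026), for any $L_i^1$, $\sigma$ and $\delta_i$.

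**Idea of the proof.** The hard function contains many *keys*. Each key is revealed only near the average of $n$ vectors held by different workers. Locating such an average in layer $i$ takes $\Omega(nd_i)$ bits. Moving along a key switches on the next set of vectors, and smoothness forces this motion to be long. When layers interact, the keys can be placed in directions where a very small slope already prevents stationarity. More keys then fit into the gap $\Delta$, which produces $\Gamma_\times$.

Hiding a direction densely across components, behind a smooth gate, follows Peng et al. (2026), who count oracle calls for finite sums. Random directions and bounded radial maps come from Carmon et al. (2020). Fazla et al. (2026) use a long, gently sloping direction to let noise grow. We also use the cut-and-paste property of protocols (Bar-Yossef et al., 2004).

**Scope.** The upper bounds count reals and the lower bounds count bits. A logarithmic number of bits per real suffices (Appendix B), and we do not close this logarithmic gap. If $w_i^2$ is proportional to $d_i$, then $\Gamma_\theta=\Theta(\sqrt n\,dW^2)$, so no gain from unequal budgets is possible on class 1. We do not claim optimality of the $L_i^1$ term or of the layer dependence of the oracle bound.

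## References

- Alimohammadi, Markov, Frantar, Alistarh (2022). L-GreCo: Layerwise-adaptive gradient compression. arXiv:2210.17357.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS* 68.
- Bystrov, Chirkov, Medyakov, Bylinkin, Beznosikov (2026). Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Cutkosky, Orabona (2019). Momentum-based variance reduction in non-convex SGD. *NeurIPS*.
- Fazla, Kaya, Upadhyay, Hashemi (2026). Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. arXiv:2604.16620.
- Figiel, Lindenstrauss, Milman (1977). The dimension of almost spherical sections of convex bodies. *Acta Math.* 139.
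- Gorbunov, Burlachenko, Li, Richtárik (2021). MARINA: Faster non-convex distributed learning with compression. *ICML*.
- Gruntkowska, Gaponov, Tovmasyan, Richtárik (2025a). Error feedback for Muon and friends. arXiv:2510.00643.
- Gruntkowska, Maziane, Qu, Richtárik (2025b). Drop-Muon: Update less, converge faster. arXiv:2510.02239.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Li, Karagulyan, Richtárik (2023). Variance reduced distributed non-convex optimization using matrix stepsizes. arXiv:2310.04614.
- Li, Khalil (2026). Beyond uniform compression: Budgeted transmission allocation for extreme federated learning. arXiv:2609.39646.
- Nesterov (2012). Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22.
- Peng, Tang, Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
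- Pethick et al. (2025). Training deep learning models with norm-constrained LMOs. *ICML*.
- Qian, Gaponov, Malinovsky, Richtárik (2026). Communication-efficient Gluon in federated learning. arXiv:2604.10689.
- Riabinin, Shulgin, Gruntkowska, Richtárik (2025). Gluon: Making Muon & Scion great again! arXiv:2505.13416.
- Safaryan, Hanzely, Richtárik (2021). Smoothness matrices beat smoothness constants. *NeurIPS*.
- Tyurin, Richtárik (2023). DASHA: Distributed nonconvex optimization with communication compression and optimal oracle complexity. *ICLR*.

## Appendix A. Proofs for Budgeted Gluon

For random vectors $Z_i^{\tau,k}\in\mathcal S_i$, define the seminorm

$$
[Z_i]=\Big(\frac1{Kn}\sum_{k=0}^{K-1}\sum_{\tau=1}^n\mathbb E|Z_i^{\tau,k}|_i^2\Big)^{1/2}.
$$

A bar over a vector denotes its average over $\tau$. We write $\partial Z^{\tau,k}=Z^{\tau,k}-Z^{\tau,k-1}$ for $k\ge1$, and $\partial Z^{\tau,0}=0$. Step 4 gives

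$$
\mathbb E\,\Lambda_i\|X_i^{k+1}-X_i^k\|_{(i)}^2\le\eta^2w_i^2/\pi_i .\tag{3}
$$

### A.1 Two Lemmas

**Lemma A.1.** *Let $e^{\tau,k}=v^{\tau,k}-\nabla f^\tau(X^k)$ and $\nu=(\alpha\bar\sigma+\kappa\eta\sqrt S)/\sqrt b$. Then*

$$
\sum_iw_i[\bar e_i]\le\frac{\sigma\sum_it_i\rho_i}{\sqrt{Bn}}+\frac{W\nu}{\sqrt{\alpha n}},\qquad \sum_i[\partial e_i]^2\le3\nu^2 .
$$

*Proof.* Let $\hat{\mathcal N}=\hat\nabla^{\tau,k}-\nabla f^\tau$. For $k\ge1$,

$$
e^{\tau,k}=(1-\alpha)e^{\tau,k-1}+\zeta^{\tau,k},\qquad \zeta^{\tau,k}=\alpha\hat{\mathcal N}(X^k)+(1-\alpha)\big(\hat{\mathcal N}(X^k)-\hat{\mathcal N}(X^{k-1})\big).
$$

Put $\zeta^{\tau,0}=0$. Assumptions 2.4 and 2.5, inequality (3) and Minkowski's inequality give $\sum_i[\zeta_i]^2\le\nu^2$.

Given the past, the $\zeta^{\tau,k}$ are centered and independent across workers. Hence the vectors $e_i^{\tau,0}$ and $\zeta_i^{\tau,k}$ are pairwise orthogonal in $L^2$. Unrolling the recursion yields

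$$
n[\bar e_i]^2=[e_i]^2\le\frac{\sigma_i^2}B+\frac{[\zeta_i]^2}\alpha .
$$

The first claim follows from $w_i\sigma_i=t_i\rho_i\sigma$ and Cauchy–Schwarz. For the second, use $\partial e^{\tau,k}=-\alpha e^{\tau,k-1}+\zeta^{\tau,k}$ and $B\ge b$:

$$
\sum_i[\partial e_i]^2\le\alpha^2\sum_i[e_i]^2+\nu^2\le\frac{\alpha^2\bar\sigma^2}B+2\nu^2\le3\nu^2 .\qquad\square
$$

**Lemma A.2.** *For $i\notin A$ let $r_i^{\tau,k}=g_i^{\tau,k}-v_i^{\tau,k}$. Then $[\bar r_i]\le4[\partial v_i]/(q_i\sqrt n)$.*

*Proof.* Drop the indices $i,\tau$. The compressor input is $y^k=\partial v^k-qr^{k-1}$, with $y^0=0$. We have $r^0=0$ and

$$
r^k=(1-q)r^{k-1}+Q(y^k)-y^k .
$$

Taking expectation over the compressor and applying Young's inequality,

$$
\begin{aligned}
\mathbb E_Q|r^k|^2&\le(1-q)^2|r^{k-1}|^2+\frac{1-q}q|y^k|^2\\
&\le(1-q)\Big(|r^{k-1}|^2+2|r^{k-1}||\partial v^k|+\frac{|\partial v^k|^2}q\Big)\\
&\le\Big(1-\frac q2\Big)|r^{k-1}|^2+\frac3q|\partial v^k|^2 .
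\end{aligned}
$$

Summing over $k$ and $\tau$ gives $[r]^2\le6[\partial v]^2/q^2$. Therefore $[y]^2\le2[\partial v]^2+2q^2[r]^2\le14[\partial v]^2$. The compressors are independent across workers, so

$$
\mathbb E|\bar r^k|^2\le(1-q)\,\mathbb E|\bar r^{k-1}|^2+\frac1{qn^2}\sum_\tau\mathbb E|y^{\tau,k}|^2 .
$$

Summing again gives $[\bar r]^2\le14[\partial v]^2/(q^2n)$. $\square$

### A.2 Proof of Theorem 2.6

If $Z$ is the minimizer in Step 4, then

$$
\langle\nabla_if(X^k),Z\rangle\le-\|\nabla_if(X^k)\|_{(i)\star}+2\|M_i^k-\nabla_if(X^k)\|_{(i)\star}.
$$

The coin $u_i^k$ has mean $\pi_i$ and is independent of $(X^k,M^k)$. Assumption 2.1 and $\eta t_iL_i^1\le\pi_i$ therefore give

$$
\mathbb Ef(X^{k+1})\le\mathbb Ef(X^k)-\frac\eta2\mathbb E\mathcal G(X^k)+\frac{\eta^2}2\sum_i\frac{L_i^0t_i^2}{\pi_i}+2\eta\sum_iw_i\mathbb E|M_i^k-\nabla_if(X^k)|_i .
$$

The error $M_i^k-\nabla_if(X^k)$ equals $\bar e_i^k$ for $i\in A$, and $\bar e_i^k+\bar r_i^k$ otherwise. Telescoping and Jensen's inequality yield

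$$
\mathbb E\mathcal G(\hat X)\le\frac{2\Delta}{\eta K}+\eta\sum_i\frac{L_i^0t_i^2}{\pi_i}+4\sum_iw_i[\bar e_i]+4\sum_{i\notin A}w_i[\bar r_i].\tag{4}
$$

By Assumption 2.3 and (3), there are $c_i\ge0$ with $\sum_ic_i^2\le\theta^2\eta^2S$ such that

$$
[\partial v_i]\le\eta w_i+c_i+[\partial e_i]\qquad(i\notin A).
$$

Indeed, take for $c_i$ the root mean square, along the trajectory, of the positive part in Assumption 2.3. The two lemmas and Cauchy–Schwarz now give

$$
\sum_{i\notin A}w_i[\bar r_i]\le\frac4{\sqrt n}\Big(\eta\sum_{i\notin A}\frac{w_i^2}{q_i}+\theta\eta R\sqrt S+2R\nu\Big).
$$

Substituting this and Lemma A.1 into (4) proves (1). $\square$

## Appendix B. Communication Cost Analysis for Budgeted Gluon

Suppose that $A$, $q_i$ and $\eta$ make the second and third terms of (1) sum to at most $\epsilon/4$. With a large universal constant $C$, choose

$$
K=\Big\lceil\frac{8\Delta}{\eta\epsilon}\Big\rceil,\qquad \alpha=\min\Big\{1,\frac{\kappa\eta\sqrt S}{\bar\sigma}\Big\},
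$$

$$
b=\Big\lceil C\,\frac{(W^2+R^2)\kappa^2\eta^2S+W^2\bar\sigma\kappa\eta\sqrt S}{n\epsilon^2}\Big\rceil,\qquad B=b+\Big\lceil\frac{256\,\sigma^2(\sum_it_i\rho_i)^2}{n\epsilon^2}\Big\rceil .
$$

Each of the other three terms of (1) is then at most $\epsilon/4$. For the last one, use $\alpha\bar\sigma\le\kappa\eta\sqrt S$ and $1/\alpha\le1+\bar\sigma/(\kappa\eta\sqrt S)$.

Round $0$ costs at most $nd$. The total communication is therefore at most

$$
nd+\frac{8\Delta}{\eta\epsilon}\,n\sum_id_iq_i .\tag{5}
$$

At most $nB+2nbK$ stochastic gradients are computed. If $\eta$ is proportional to $\epsilon$ and the $q_i$ stay bounded below as $\epsilon\to0$, this number is $\mathcal O(\Delta\bar\sigma\kappa W^2\sqrt S/\epsilon^3)$ plus terms of order $\epsilon^{-2}$.

**Proof of Theorem 2.7.** Use $L_i^0=2\Lambda_i$ and $L_i^1=0$. Let $A$ attain $\Gamma_\times$, let $m=\Gamma_\theta/(nW^2)$, and put

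$$
q_i=\begin{cases}\min\Big\{1,\dfrac{m\,w_i}{U_A\sqrt{d_i}}\Big\},&i\in A,\\[3mm]
\min\Big\{1,\dfrac{m\,w_i}{U\sqrt{d_i}}+\dfrac m{d_i}\Big(\dfrac{d_iw_i}{V_{A^c}}\Big)^{2/3}\Big\},&i\notin A.\end{cases}
$$

Then $\sum_id_iq_i\le3m$. By the definition of $m$,

$$
S\le W^2+\frac{U_A^2}m\le2W^2,\qquad \sum_{i\notin A}\frac{w_i^2}{q_i}\le W^2+\frac{U^2}m\le2\sqrt n\,W^2,
$$

$$
\theta^2R^2\le W^2+\frac{\theta^2V_{A^c}^2}{m^2}\le2nW^2 .
$$

The second and third terms of (1) thus sum to at most $68\eta W^2$. Take $\eta=\epsilon/(272W^2)$ and apply (5). $\square$

**Proof of Theorem 2.8.** Since $f$ is separable, the constants of Assumption 2.1 can be chosen separately in each layer. After computing $H_i$ and $A$, replace $(L_i^0,L_i^1)$ by $(\Lambda_i,0)$ for $i\notin A$. Choose

$$
\eta=\min\Big\{\frac\epsilon{136W^2},\ \min_{i\in A}\frac1{t_iL_i^1}\Big\},\qquad q_i=\min\Big\{1,\ \eta t_i\Big(\frac{136}{n\epsilon}\sqrt{\frac{\Gamma_{\rm sep}H_i}{d_i}}+L_i^1\Big)\Big\}.
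$$

Then $\eta t_iL_i^1\le\pi_i$. Since $H_i\le n\Lambda_i$, the second and third terms of (1) sum to at most

$$
\eta W^2+\frac{16\eta}n\sum_i\frac{t_i^2H_i}{q_i}\le17\eta W^2+\frac{16\epsilon}{136}\le\frac\epsilon4 .
$$

Now (5) gives the stated cost. For small $\epsilon$, $\eta$ is proportional to $\epsilon$ and the $q_i$ are bounded below, which gives the oracle bound. $\square$

**Finite precision.** Use random sparsification, and round every transmitted number independently and without bias to a grid of mesh $\mu$. The sender also uses the rounded value. This adds at most $d_i\mu^2$ to the Euclidean variance of each message, including the initial one. The proofs above then acquire an additive error proportional to $\mu$, so a polynomially small mesh suffices.

By the bounds on $[\partial v_i]$ and $[y_i]$, the transmitted numbers have second moments polynomial in the problem parameters and in $\max_\tau\|\nabla f^\tau(X^0)\|_2$. A prefix code for the integers and Jensen's inequality give logarithmically many expected bits per number.

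## Appendix C. Proofs for the Lower Bounds

Unmarked norms in this appendix are Euclidean, or the induced operator norms. We translate so that $X^0=0$.

### C.1 Two Lemmas

Fix smooth nondecreasing functions $\chi,\phi:\mathbb R\to\mathbb R$ such that:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\phi=0$ on $(-\infty,\frac12]$, $\phi'\ge1$ on $[1,2]$, and $\phi$ is constant on $[3,\infty)$.

Put $\beta(x)=1-\chi(\|x\|^2)$ and $\varrho_r(x)=\beta(x/r)\,x$. The map $\varrho_r$ is the identity on the ball of radius $r$. In every dimension,

$$
\|\varrho_r(x)\|\le\min\{\|x\|,2r\},\qquad\|D\varrho_r\|\le C,\qquad\|D^2\varrho_r\|\le C/r .
$$

Take orthonormal *keys* $o_1,\dots,o_T\in\mathbb R^{D_0}$ and sign vectors $s_j^\tau\in\{\pm1\}^D$. Define

$$
u_j^\tau=\sqrt{n/D}\,s_j^\tau,\qquad u_j=\frac1n\sum_\tau u_j^\tau .
$$

Call the signs *regular* if $\frac78\le\|u_j\|^2\le4$ for all $j$, and $\|u_j-u_{j'}\|\ge1$ for all $j\ne j'$. For $x\in\mathbb R^D$, $y\in\mathbb R^{D_0}$ and a parameter $P\ge1$, let

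$$
z_j=\langle o_j,\varrho_{C_3\sqrt T}(y)\rangle,\qquad \psi_j(z)=(1-\chi(z_j))\prod_{l<j}\chi(z_l),
$$

$$
\begin{aligned}
F^\tau(x,y)={}&\frac12\|x\|^2+\frac\mu8\|y\|^2-\sum_j\psi_j(z)\langle u_j^\tau,\varrho_{C_1P}(x)\rangle\\
&-\mu\sum_j\beta\big(16(x-u_j)\big)\arctan z_j-C_2\sum_j\phi(z_j).
\end{aligned}\tag{6}
$$

Let $F=\frac1n\sum_\tau F^\tau$. We call the terms of the second sum *gates*. Gate $j$ vanishes near any point with $\|x-u_j\|>\frac18$.

**Lemma C.1.** *There are universal positive constants $\mu,c_0,C_0,C_1,C_2,C_3$ such that, for regular signs:*

*(a) $F(0,0)-\inf F\le C_0T$.*

*(b) $\|\nabla^2_{xx}F^\tau\|\le C_0(1+\sqrt n/P)$, $\|\nabla^2_{xy}F^\tau\|\le C_0\sqrt n$ and $\|\nabla^2_{yy}F^\tau\|\le C_0\sqrt nP$. If $P=1$, then $\|\nabla^2F\|\le C_0$.*

*(c) If $\min_jz_j<1$, then $\max\{\|\nabla_xF\|,\|\nabla_yF\|\}\ge c_0$.*

*Proof.* We first show that, for any $|a_j|\le1$, the function $\Psi(z)=\sum_ja_j\psi_j(z)$ has value, gradient and Hessian bounded by a universal constant.

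Write $\chi_j=\chi(z_j)$. In independent trials with success probabilities $\chi_j$, the number $\psi_j$ is the probability that the first failure occurs at $j$. Thus $|\Psi|\le1$, and $\Psi$ is affine in each $\chi_j$. For $j<j'$,

$$
\Big|\frac{\partial\Psi}{\partial\chi_j}\Big|\le2\prod_{l<j}\chi_l,\qquad \Big|\frac{\partial^2\Psi}{\partial\chi_j\partial\chi_{j'}}\Big|\le2\prod_{l<j',\,l\ne j}\chi_l .
$$

Since $1-\chi\ge0$, Taylor's formula gives $(\chi')^2\le2\|\chi''\|_\infty(1-\chi)$. Hence $\|\nabla\Psi\|^2\le C\sum_j\psi_j\le C$. The squared Frobenius norm of the off-diagonal part of $\nabla^2\Psi$ is at most

$$
C\sum_{j<j'}(1-\chi_j)(1-\chi_{j'})\prod_{l<j',\,l\ne j}\chi_l\le C,
$$

because the summand is the probability that the first two failures occur at $j$ and $j'$. The diagonal entries are at most $2\|\chi''\|_\infty$ in absolute value. This proves the claim.

(c) By regularity, the gates have disjoint supports. Choose $\mu\le1$ so that their total $x$-gradient has norm at most $\frac1{32}$. Put $c_0=\min\{\frac1{32},\frac\mu4\}$, and suppose that both partial gradients of $F$ have norm below $c_0$.

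We have $\|\nabla_xF\|\ge\|x\|-C$. For a suitable $C_1$ this forces $\|x\|<C_1$, so $\varrho_{C_1P}$ is the identity near $x$. By the claim, the first sum in $F$ then has $z$-gradient of norm at most a universal $C'$. Set $C_2=C'+2$.

Next, $\|\nabla_yF\|\ge\frac\mu4\|y\|-C\sqrt T$. For a suitable $C_3\ge1$ this forces $\|y\|<C_3\sqrt T$, so $z_j=\langle o_j,y\rangle$ locally. If some $z_j$ lies in $[1,2]$, then

$$
\langle o_j,\nabla_yF\rangle\le\frac\mu2+C'-C_2<-1,
$$

a contradiction. So all $\chi(z_j)$ are locally constant and lie in $\{0,1\}$.

Let $j$ be the first index with $z_j<1$. Locally $\psi_j=1$ and every other $\psi_l$ vanishes. Therefore $\|x-u_j\|\le c_0+\frac1{32}\le\frac1{16}$, and $\beta(16(x-u_j))=1$. It follows that

$$
\langle o_j,\nabla_yF\rangle\le\frac\mu4z_j-\frac\mu{1+z_j^2}\le-\frac\mu4,
$$

as one checks separately for $|z_j|\le1$ and $z_j<-1$. This is again a contradiction.

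(a) We have $F(0,0)=0$ and $F\ge\frac12\|x\|^2-2\|x\|-CT$.

(b) Since $\|u_j^\tau\|=\sqrt n$, the claim shows that $y\mapsto\sum_j\psi_j(z)u_j^\tau$ and its first two derivatives are bounded by $C\sqrt n$. By the product rule, the first sum in (6) has Hessian blocks bounded by $C\sqrt n/P$, $C\sqrt n$ and $C\sqrt nP$. For $F$, the same holds with $2$ in place of $\sqrt n$.

The gates have a bounded Hessian, because their supports are disjoint. So does the last sum: its $z$-Hessian is bounded, its $z$-gradient is at most $C\sqrt T$, and $\|D^2\varrho_{C_3\sqrt T}\|\le C/\sqrt T$. $\square$

The second lemma says that an average cannot be located with little information.

**Lemma C.2.** *Let $s=(s^1,\dots,s^n)$ be uniform on $\{\pm1\}^{nD}$, and let $u=(nD)^{-1/2}\sum_\tau s^\tau$. Let $\Pi$ be a discrete random variable given which $s^1,\dots,s^n$ are independent. Put $Z=2^{nD}\,\mathbb P(s\mid\Pi)$, evaluated at the realized $s$. For any function $\hat x(\Pi)$, the event*

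$$
\mathcal E=\Big\{\|u\|^2\ge\tfrac78,\quad\|\hat x-u\|\le\tfrac14,\quad Z\le2^{nD/16}\Big\}
$$

*has probability at most $2e^{-D/512}$.*

*Proof.* Let $\tilde s$ be a conditionally independent copy of $s$ given $\Pi$, with corresponding $\tilde u$ and $\tilde{\mathcal E}$. By Jensen's inequality, $\mathbb P(\mathcal E)^2\le\mathbb P(\mathcal E\cap\tilde{\mathcal E})$. On the intersection $\|u-\tilde u\|\le\frac12$, so $\langle u,\tilde u\rangle\ge\frac34$. Write

$$
nD\langle u,\tilde u\rangle=\Sigma_1+\Sigma_2,\qquad\Sigma_1=\sum_\tau\langle s^\tau,\tilde s^\tau\rangle,\qquad\Sigma_2=\sum_{\tau\ne\tau'}\langle s^\tau,\tilde s^{\tau'}\rangle .
$$

Then $\Sigma_1\ge nD/2$ or $\Sigma_2\ge nD/4$.

Given $(\Pi,s)$, the law of $\tilde s$ restricted to $\tilde{\mathcal E}$ is at most $2^{nD/16}$ times the uniform law. Hoeffding's inequality gives

$$
\mathbb P(\tilde{\mathcal E},\ \Sigma_1\ge nD/2)\le2^{nD/16}e^{-nD/8}\le e^{-nD/16}.
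$$

For a uniformly random set $I\subseteq[n]$,

$$
\frac{\Sigma_2}{4n}=\mathbb E_I\Big\langle\frac1{\sqrt n}\sum_{\tau\in I}s^\tau,\ \frac1{\sqrt n}\sum_{\tau\notin I}\tilde s^\tau\Big\rangle .
$$

Fix $I$. By conditional independence, $((s^\tau)_{\tau\in I},(\tilde s^\tau)_{\tau\notin I})$ has the same law as $s$, so it is uniform. The inner product is therefore a sum of $D$ independent products $\xi\xi'$. The two factors are independent and sub-Gaussian, with variance proxies $a=|I|/n$ and $1-a$. For $0\le\lambda\le1$,

$$
\mathbb Ee^{\lambda\xi\xi'}\le\mathbb Ee^{\lambda^2a\xi'^2/2}\le\big(1-\lambda^2a(1-a)\big)^{-1/2}\le e^{\lambda^2/4}.
$$

Jensen's inequality in $I$ gives $\mathbb Ee^{\lambda\Sigma_2/(4n)}\le e^{\lambda^2D/4}$. Markov's inequality with $\lambda=\frac18$ yields $\mathbb P(\Sigma_2\ge nD/4)\le e^{-D/256}$. Thus $\mathbb P(\mathcal E)^2\le2e^{-D/256}$. $\square$

### C.2 The Hard Instances

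It suffices to prove the lower bound in two cases:

- the *separable case*, with $\Gamma_*=\Gamma_{\rm sep}$ on class 2;
- the *coupled case*, with $\theta>0$ and $\Gamma_*=\Gamma_\times$ on class 1.

Indeed, class 2 with $L_i^0=\Lambda_i$ is contained in class 1 and has $\Gamma_{\rm sep}=\sqrt n\,U^2$. One of $\sqrt n\,U^2$ and $\Gamma_\times$ is at least $\Gamma_\theta/2$.

**Parameters.** Put $\epsilon'=16\epsilon/(\gamma c_0)$. We choose weights $\lambda_i>0$ with sum $1$, slopes $a_i=\lambda_i\epsilon'/w_i$, and key slopes $a_i'\le a_i$. With a large universal constant $C_4$, let

$$
h_i=C_4\,nd_i\epsilon'^2/\Gamma_* .
$$

In the separable case, take $\lambda_i=t_i\sqrt{d_iH_i/\Gamma_{\rm sep}}$ and $a_i'=a_i$. Then

$$
\frac{a_i^2}{h_i}=\frac1{C_4}\min\Big\{\frac{L_i^0}{\Lambda_i},\frac1{\sqrt n}\Big\}.\tag{7}
$$

In the coupled case, let

$$
\hat\lambda_i=\min\Big\{w_i\sqrt{2nd_i/\Gamma_\times},\ \big(2\theta\sqrt n\,Wd_iw_i/\Gamma_\times\big)^{2/3}\Big\}.
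$$

We claim that $\sum_i\hat\lambda_i\ge1$. Otherwise, the set $A$ on which the first entry is the minimum would satisfy both $nU_A^2<\Gamma_\times/2$ and $\theta\sqrt nWV_{A^c}<\Gamma_\times/2$. This contradicts the definition of $\Gamma_\times$.

Take $\lambda_i=\hat\lambda_i/\sum_l\hat\lambda_l$ and $a_i'=\min\{a_i,\sqrt{\lambda_i}\,\epsilon'/W\}$. Since $\lambda_i\le\hat\lambda_i$,

$$
\frac{a_i^2}{h_i}\le\frac2{C_4},\qquad\frac{\sqrt n\,a_ia_i'}{h_i}\le\frac{2\theta}{C_4}.\tag{8}
$$

In both cases put

$$
\mathcal T=\frac{\Gamma_*\Delta}{2C_0C_4\,n\epsilon'^2},\qquad T_i=\Big\lceil\frac{\lambda_i\mathcal T}{d_i}\Big\rceil,\qquad J=\sum_iT_i .
$$

Let $\epsilon_0$ be the largest $\epsilon$ for which $\lambda_i\mathcal T\ge d_i$ for all $i$. For $\epsilon\le\epsilon_0$ we have $\lambda_i\mathcal T\le T_id_i\le2\lambda_i\mathcal T$. For large $C_4$ we also have $J\le\bar J$.

**Embedding.** Let $\tilde X_i$ be $\sqrt{\Lambda_i}/\rho_i$ times the orthogonal projection of $X_i$ onto $E_i$. By duality $\|X_i\|_2\le\rho_i\|X_i\|_{(i)}$, so

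$$
\|\tilde X_i\|\le\sqrt{\Lambda_i}\,\|X_i\|_{(i)} .\tag{9}
$$

Inside $\tilde X_l$ select mutually orthogonal coordinate blocks $x_l,y_{1l},\dots,y_{pl}$. The block $x_l$ has dimension $D_l=\lfloor\gamma d_l/2\rfloor$. The others have dimension $D_0=\lfloor\gamma d_{\min}/(2p)\rfloor$. By (2), $D_l\ge\gamma d_l/4$ and $D_0\ge2J$.

If $a_i'=a_i$, put $y_i=y_{ii}$. Otherwise put $y_i=\sum_l(w_l/W)\,y_{il}$. The linear map $\tilde X\mapsto(x_i,y_i)_{i\le p}$ has norm $1$.

Let $F_i^\tau$ be the function (6) with $T=T_i$, $D=D_i$ and $P=a_i/a_i'$. All signs are independent and uniform. The keys form independent, uniformly random orthonormal frames. Define

$$
f^\tau(X)=\tilde f^\tau(\tilde X)=\sum_ih_i\,F_i^\tau\big(a_ix_i/h_i,\ a_i'y_i/h_i\big),
$$

and let $\tilde f$ be the average of the $\tilde f^\tau$. Then

$$
\nabla_if^\tau=\frac{\sqrt{\Lambda_i}}{\rho_i}\nabla_i\tilde f^\tau\in E_i,\qquad \mathcal G(X)\ge\gamma\sum_iw_i\|\nabla_i\tilde f\| .\tag{10}
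$$

**Membership in the class.** Assume that all signs are regular. The initial gap is at most $C_0\sum_ih_iT_i\le\Delta$.

By Lemma C.1(b), the Hessian of summand $i$ has an $xx$-block of norm at most $C_0(a_i^2+\sqrt na_ia_i')/h_i$. Its other blocks have norm at most $C_0\sqrt na_ia_i'/h_i$.

In the separable case, summand $i$ depends on layer $i$ only. By (7) and for large $C_4$, it is $1$-smooth, and its average over $\tau$ is $(L_i^0/\Lambda_i)$-smooth. By (9) and (10), the problem lies in class 2.

In the coupled case, (8) splits $\nabla^2\tilde f^\tau$ into two parts. The $xx$-blocks form a matrix that is block diagonal over the layers and has norm at most $1$. The remainder has norm at most $\theta$. Integrating along a segment and using (9) and (10) gives Assumption 2.3.

**Stationarity.** Call copy $i$ *finished* at $X$ if all of its $z_j$ are at least $1$. For regular signs, we claim that

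$$
\mathcal G(X)<4\epsilon\quad\Longrightarrow\quad\sum_{i\text{ finished}}T_iD_i\ge\mathcal D:=\gamma\mathcal T/8 .\tag{11}
$$

By Lemma C.1(c), the unfinished copies can be divided into two sets. For $i\in I_1$ we have $\|\nabla_i\tilde f\|\ge c_0a_i$. For $i\in I_2$ we have $a_i'<a_i$, and the gradient with respect to $y_i$ has norm at least $c_0\sqrt{\lambda_i}\,\epsilon'/W$. Therefore $\sum_lw_l\|\nabla_l\tilde f\|$ is at least each of

$$
c_0\epsilon'\sum_{i\in I_1}\lambda_i\qquad\text{and}\qquad\sum_l\frac{w_l^2}W\Big(\sum_{i\in I_2}\frac{c_0^2\lambda_i\epsilon'^2}{W^2}\Big)^{1/2}=c_0\epsilon'\Big(\sum_{i\in I_2}\lambda_i\Big)^{1/2}.
$$

If the unfinished copies had total weight at least $\frac12$, then (10) would give $\mathcal G(X)\ge\gamma c_0\epsilon'/4=4\epsilon$. So the finished copies have weight above $\frac12$. Since $T_iD_i\ge\gamma\lambda_i\mathcal T/4$, (11) follows.

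### C.3 Proof of Theorem 3.2

Let $\mathcal B=\lfloor n\mathcal D/64\rfloor$, which is of order $\Gamma_*\Delta/\epsilon^2$. Suppose that a protocol reaches precision $\epsilon$ with at most $\mathcal B/10$ expected bits on every problem of the class. We derive a contradiction.

Write $D_{\min}=\min_{i\ge1}D_i$. The coordinates of $\sqrt{D_i}\,u_j$ are independent and sub-Gaussian with variance $1$. By Bernstein's inequality, the signs are regular except with probability $CJ^2e^{-cD_{\min}}$. By (2), this is at most $0.01$.

Truncate or pad the protocol to exactly $\mathcal B$ bits, and extend it arbitrarily to all possible oracle answers. By Markov's inequality, it achieves $\mathcal G(\hat X)<4\epsilon$ with probability at least $0.65$ on each regular instance. Fixing its coins, we obtain a deterministic protocol with

$$
\mathbb P\big(\text{regular and }\mathcal G(\hat X)<4\epsilon\big)\ge0.6 .\tag{12}
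$$

A worker can postpone its queries until its own turn. We may thus assume that each of the $\mathcal B+1$ turns contains exactly $N+1$ queries, and that the last query is $\hat X$. The queries then occupy $\bar N=(\mathcal B+1)(N+1)\le4ndJN$ fixed slots.

**Step 1: keys cannot be guessed.** A *link* is a pair $\ell=(i,j)$ with $j\le T_i$. It has a key $o_\ell$, a coordinate $z_\ell$, signs $s_\ell=(s_\ell^\tau)_\tau$, an average $u_\ell$ and a dimension $D_\ell=D_i$. A query *hits* $\ell$ if $\|a_ix_i/h_i-u_\ell\|\le\frac18$.

Define the *censored run* as follows. When a query is answered, every link not hit by this or an earlier query is censored: its gate is deleted from (6), and $z_\ell$ is replaced by $0$. If $z_\ell<\frac12$ for all censored links, this answer equals the true one. Indeed, their gates, $\chi(z_\ell)$ and $\phi(z_\ell)$ then vanish near the query.

Fix $\ell$, and condition on all signs and all other keys. Then $o_\ell$ is uniform on the unit sphere of a subspace of dimension at least $D_0/2$. The censored queries up to the first hit of $\ell$ do not depend on $o_\ell$. Since $\|\varrho_{C_3\sqrt{T_i}}\|\le2C_3\sqrt J$, the spherical cap bound shows that each such query has $z_\ell\ge\frac12$ with probability at most $e^{-cD_0/J}$.

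By (2), $J\bar Ne^{-cD_0/J}\le0.05$. Outside an event of this probability, the censored and true runs coincide by induction. Moreover, every link that was never hit has $z_\ell<\frac12$ at $\hat X$. Together with (11) and (12), this gives

$$
\mathbb P\Big(\text{regular, and the censored run hits links with }\sum_\ell D_\ell\ge\mathcal D\Big)\ge0.55 .\tag{13}
$$

**Step 2: fixing the hitting times.** From now on condition on the keys. A *schedule* $\varsigma$ assigns to each link a slot or $\infty$. There are $(\bar N+1)^J$ schedules.

In the *$\varsigma$-run*, link $\ell$ is censored exactly before slot $\varsigma(\ell)$, whatever the queries are. If the first hitting times of the censored run are $\varsigma$, the two runs coincide.

Fix a schedule for which $\mathcal H=\{\ell:\varsigma(\ell)<\infty\}$ satisfies $\mathcal D_{\mathcal H}:=\sum_{\ell\in\mathcal H}D_\ell\ge\mathcal D$. We bound the probability that the signs are regular and that the $\varsigma$-run hits every $\ell\in\mathcal H$ at slot $\varsigma(\ell)$.

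Extend the transcript of this run. At slot $\varsigma(\ell)$, before the query is answered, append two items:

1. The querying worker names the point $\hat x_\ell$ nearest to $a_ix_i/h_i$ in a fixed $\frac18$-net of the ball of radius $3$. The net has at most $49^{D_\ell}$ points, so we use $6D_\ell$ bits.
2. Each worker $\tau$ publishes $s_\ell^\tau$.

Links sharing a slot are handled in a fixed order. For regular signs, a hit implies $\|\hat x_\ell-u_\ell\|\le\frac14$.

The oracle answers of a worker depend only on its own signs and on signs already published. So each symbol of the extended transcript is determined by the preceding symbols and the signs of the worker who writes it. The inputs consistent with a given prefix therefore form a product set. In particular, let $\Pi_\ell$ be the prefix just before $s_\ell$ is published. Then $s_\ell^1,\dots,s_\ell^n$ are independent given $\Pi_\ell$, and $\hat x_\ell$ is a function of $\Pi_\ell$.

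**Step 3: counting information.** Put $Z_\ell=2^{nD_\ell}\,\mathbb P(s_\ell\mid\Pi_\ell)$. The extended transcript consists of the signs $s_{\mathcal H}$ and a string $m$ of $\mathcal B+6\mathcal D_{\mathcal H}$ further bits, interleaved in fixed positions. Each value $(m,s_{\mathcal H})$ has probability at most $\mathbb P(s_{\mathcal H})=2^{-n\mathcal D_{\mathcal H}}$. Summing over the values of positive probability,

$$
\mathbb E\prod_{\ell\in\mathcal H}Z_\ell\le\sum_m\sum_{s_{\mathcal H}}\prod_{\ell\in\mathcal H}\mathbb P(s_\ell\mid\Pi_\ell)\le2^{\mathcal B+6\mathcal D_{\mathcal H}}\le2^{n\mathcal D_{\mathcal H}/32}.
$$

The second inequality follows by summing out the $s_\ell$ in reverse order for each fixed $m$. The third uses $\mathcal B\le n\mathcal D/64$ and $n\ge384$.

By Markov's inequality, except with probability $2^{-n\mathcal D_{\mathcal H}/32}$, some $\ell\in\mathcal H$ has $Z_\ell\le2^{nD_\ell/16}$. Apply Lemma C.2 to each $\ell\in\mathcal H$. The probability considered in Step 2 is then at most

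$$
2^{-n\mathcal D_{\mathcal H}/32}+2Je^{-D_{\min}/512}\le(2J+1)\,e^{-D_{\min}/512}.
$$

A union bound over the schedules shows that the left side of (13) is at most

$$
(\bar N+1)^J(2J+1)\,e^{-D_{\min}/512}.
$$

By (2), this is below $0.05$, which contradicts (13). Hence the protocol needs more than $\mathcal B/10\ge c\,\Gamma\Delta/\epsilon^2$ expected bits on some problem of the class. $\square$
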